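# SHORT PROOFS FOR SHERMAN'S AREA-CONVEXITY ALGORITHM AND ITS SYMPLECTIC CONJUGATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper simplifies both parts of Sun's Hamiltonian study of Sherman's algorithm. (1) One algebraic identity gives, with unchanged constants, the convergence rate of Sherman's algorithm (bounded area-convex regularizer, approximate oracle) and that of half-step dual extrapolation (relaxed relatively Lipschitz operator, exact proximal steps). (2) For a twice differentiable regularizer with bijective exact oracle $\Phi$ and an invertible alternating $J$, we show by linear algebra that if $\Phi\circ J$ is locally $L$-Lipschitz in the Euclidean norm, then the regularizer is $\frac1{\sqrt3L}$-area-convex. This constant is sharp and three times the earlier one. The converse stated by Sun fails in the Euclidean norm, and we prove it in the norm of the Hessian. The identity appears in Section 2, and the results in Sections 3 and 4.

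**Contents**

1. Introduction
2. Area convexity and tilts
3. Sherman's algorithm and the symplectic conjugate
4. Dual extrapolation

## 1. Introduction

Sherman [7] showed that bilinear saddle point problems can be solved at rate $O(1/T)$ with a regularizer that is area-convex rather than strongly convex. Sun [8] placed this algorithm in a Hamiltonian setting and compared it with Nesterov's dual extrapolation [6]. The central result of [8] is the convergence rate, which comes in two forms: Theorem 3.9 for Sherman's algorithm and Proposition 4.18 for dual extrapolation. Its structural result, Theorem 3.31, relates area convexity to smoothness of the symplectic conjugate. Our goal is to give short, self-contained proofs of both rates and of the correct form of that relation.

In Section 2, we recall the two hypotheses under which the rates hold. These are Sherman's area convexity and the relaxed relative Lipschitzness of Jambulapati and Tian [5], who proved convergence of a mirror prox variant under the latter. We then record an identity for the effect of one step on the function being minimized. Tracking that function is the estimate sequence method of Nesterov; see [4].

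In Section 3, we first deduce the rate of Sherman's algorithm. Sherman's argument, reproduced in [8], is already short, and ours rests on the same three inequalities. The gain here is modest: one displayed line replaces the computation with conjugates, and the step no longer needs the operator to be linear or alternating. The gain is larger for the conjugate correspondence. The proof in [8] invokes Sherman's Hessian criterion, which rests on a partial differential equation on a triangle (see the account in [3]). We show that the Lipschitz hypothesis forces strong convexity for a fixed quadratic form, so the criterion is not needed. The other half of the correspondence is false as stated in [8], and we give a counterexample and a correction.

Finally, in Section 4, we apply the identity to dual extrapolation. The proof in [8] follows the pattern of Cohen, Sidford and Tian [3]. It applies a three-point lemma twice per step, compares with the next iterate, shows that a potential is monotone, and converts the potential into a regret bound. We prove the regret bound directly by induction, and each step involves only the current iterates.

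## 2. Area convexity and tilts

**2.1. Definitions.** We identify $\mathbb R^n$ with its dual through the Euclidean inner product. Let $\mathcal C\subset\mathbb R^n$ be nonempty and convex, let $\phi:\mathcal C\to\mathbb R$ and $g:\mathcal C\to\mathbb R^n$ be maps, and let $\lambda>0$. Write

$$\Delta_\phi(x,y,u)=\phi(x)+\phi(y)+\phi(u)-3\phi\Big(\frac{x+y+u}{3}\Big).$$

**Definition 2.1.** The function $\phi$ is *$\lambda$-area-convex* with respect to $g$ if, for all $x,y,u\in\mathcal C$,

$$\lambda\langle g(y)-g(x),y-u\rangle\le\Delta_\phi(x,y,u).$$

Suppose $g=J$ is linear and alternating, meaning $J^T=-J$. Then exchanging $x$ and $u$ changes the sign of the left side only. So $J$ and $-J$ give the same condition, and the negative parameters in [8] may be replaced by their absolute values.

When $\phi$ is convex and differentiable, its Bregman divergence is $V_x(u)=\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle\ge0$.

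**Definition 2.2.** For such $\phi$, the map $g$ is *$\frac1\lambda$-relaxed relatively Lipschitz* if, for all $x,y,u\in\mathcal C$,

$$\lambda\langle g(y)-g(x),y-u\rangle\le V_x(y)+V_x(u)+V_y(u).$$

A *tilt* of $\phi$ is the sum of $\phi$ and an affine function. Every tilt $f$ satisfies $\Delta_f=\Delta_\phi$. In the differentiable case it also satisfies $f(u)=f(x)+\langle\nabla f(x),u-x\rangle+V_x(u)$. First-order optimality therefore gives

$$f(u)\ge f(x)+V_x(u)\quad\text{for all }u\in\mathcal C,\text{ whenever }x\text{ minimizes }f\text{ over }\mathcal C.\tag{2.3}$$

**2.2. The identity.** Both algorithms below make a trial step with $g(x)$ and then update with half as much of $g(y)$. Given $f:\mathcal C\to\mathbb R$ and $x,y\in\mathcal C$, we accordingly put

$$h(u)=f(u)+\lambda\langle g(x),u\rangle,\qquad f^+(u)=f(u)+\tfrac\lambda2\langle g(y),u-y\rangle .$$

**Lemma 2.4.** *For every $u\in\mathcal C$,*

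$$2f^+(u)=f(y)+f(u)+\big[h(u)-h(y)\big]-\lambda\langle g(y)-g(x),y-u\rangle.\tag{2.5}$$

*Proof.* The bracket equals $f(u)-f(y)-\lambda\langle g(x),y-u\rangle$, so the right side is $2f(u)-\lambda\langle g(y),y-u\rangle$. □

## 3. Sherman's algorithm and the symplectic conjugate

**3.1. Sherman's algorithm.** Let $\mathcal C$ be compact and $J$ alternating. We consider the problem

$$\min_{z\in\mathcal C}\max_{u\in\mathcal C}\langle u,Jz\rangle.\tag{3.1}$$

Its value is nonnegative, since $\langle z,Jz\rangle=0$. When $\mathcal C=\mathcal X\times\mathcal Y$ and $J(x,y)=(-A^Ty,Ax)$, the inner maximum is the duality gap of the game $\min_x\max_y\langle y,Ax\rangle$.

**Definition 3.2.** A point $x\in\mathcal C$ *$\delta$-minimizes* $f$ if $f(x)\le\inf_{\mathcal C}f+\delta$. A *$\delta$-approximate minimization oracle* ($\delta$-AMO) is a map $\Phi:\mathbb R^n\to\mathcal C$ such that $\Phi(a)$ $\delta$-minimizes $\phi-\langle a,\cdot\rangle$ for every $a$.

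Sherman's algorithm starts from $z_0=0$ and repeats

$$x_t=\Phi(Jz_t),\qquad y_t=\Phi(Jz_t+2Jx_t),\qquad z_{t+1}=z_t+y_t .$$

**Theorem 3.3** ([7]; [8, Theorem 3.9]). *Let $\phi:\mathcal C\to[-\rho,0]$ be $2$-area-convex with respect to $J$, and let $\Phi$ be a $\delta$-AMO. For every $T\ge1$, the point $z_T/T$ lies in $\mathcal C$ and*

$$\max_{u\in\mathcal C}\langle u,Jz_T/T\rangle\le\delta+\rho/T .$$

*In particular, it is a $(\delta+\epsilon)$-approximate solution of (3.1) once $T\ge\rho/\epsilon$.*

We first treat a single step, for an arbitrary map $g$.

**Lemma 3.4.** *Let $\phi$ be $\lambda$-area-convex with respect to $g$, and let $f$ be a tilt with finite infimum $\mu$. If $x$ $\delta$-minimizes $f$ and $y$ $\delta$-minimizes $h$, then $f^+\ge\mu-\delta$ on $\mathcal C$.*

*Proof.* In (2.5), the bracket is at least $-\delta$ and the subtracted term is at most $\Delta_f(x,y,u)$. Hence

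$$2f^+(u)\ge3f\Big(\frac{x+y+u}3\Big)-f(x)-\delta\ge3\mu-(\mu+\delta)-\delta.\qquad\square$$

*Proof of Theorem 3.3.* Put $f_t=\phi-\langle Jz_t,\cdot\rangle$. Apply the lemma with $g=-J$, $\lambda=2$, $f=f_t$ and $(x,y)=(x_t,y_t)$. Its hypotheses hold by the definition of $\Phi$, and $f^+=f_{t+1}$ because $\langle Jy_t,y_t\rangle=0$. By induction, $f_T\ge-\rho-T\delta$. Since $\phi\le0$, this gives $\langle u,Jz_T\rangle\le\rho+T\delta$ for all $u\in\mathcal C$. Finally, $z_T/T$ is an average of the points $y_t\in\mathcal C$. □

**Remark 3.5.** The Hamiltonian used in [8] is $H(z)=\sup_{u\in\mathcal C}\{\langle Jz,u\rangle-\phi(u)\}$. This is the symplectic conjugate of $\phi$, a transform that appears earlier in Buliga and de Saxcé [2]. Since $H(z_t)=-\inf f_t$, Lemma 3.4 says that the energy rises by at most $\delta$ per step.

**3.2. The conjugate correspondence.** In this subsection we assume the following:

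- $\mathcal C$ is open and convex, for example all of $\mathbb R^n$, and $\phi$ is twice differentiable;
- $J$ is alternating and invertible;
- $\phi$ has a $0$-AMO $\Phi:\mathbb R^n\to\mathcal C$ that is bijective.

Optimality gives $\nabla\phi(\Phi(a))=a$, so $\nabla\phi=\Phi^{-1}$. Every point of $\mathcal C$ minimizes some tilt, so $\phi$ is convex.

Put $\Phi^\omega=\Phi\circ J$. For positive definite $M$, write $\|v\|_M^2=\langle Mv,v\rangle$. An unmarked norm is Euclidean. We need a form of Weitzenböck's inequality [9].

**Lemma 3.6.** *Let $M$ be positive definite, with $\langle Jp,q\rangle\le\|p\|_M\|q\|_M$ for all $p,q$. Then $\psi=\frac12\|\cdot\|_M^2$ is $\frac1{\sqrt3}$-area-convex with respect to $J$.*

*Proof.* Put $p=y-x$ and $q=y-u$. Expanding the squares gives

$$\Delta_\psi(x,y,u)=\tfrac14\|p\|_M^2+\tfrac13\|q-\tfrac p2\|_M^2\ge\tfrac1{\sqrt3}\|p\|_M\|q-\tfrac p2\|_M\ge\tfrac1{\sqrt3}\langle Jp,q\rangle,$$

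where the last step uses $\langle Jp,p\rangle=0$. □

**Theorem 3.7** (compare [8, Theorem 3.31]). *Under the assumptions of this subsection, the following hold.*

*(a) Suppose $\phi$ is $\frac1{\sqrt3}$-area-convex with respect to $J$. Then, for each $z$, the Hessian $Q=d^2\phi(\Phi^\omega(z))$ is positive definite. For each $\epsilon>0$ and all $z'$ sufficiently near $z$,*

$$\|\Phi^\omega(z')-\Phi^\omega(z)\|_Q\le(1+\epsilon)\|z'-z\|_Q .$$

*(b) Suppose $\Phi^\omega$ is locally $L$-Lipschitz in the Euclidean norm, and let $P=(J^TJ)^{1/2}$. Then $\phi-\frac1{2L}\|\cdot\|_P^2$ is convex, and $\phi$ is $\frac1{\sqrt3L}$-area-convex with respect to $J$.*

*Proof.* (a) Let $x=\Phi^\omega(z)$. Apply area convexity to the points $x+\frac r2(-p+\sqrt3q)$, $x+rp$ and $x+\frac r2(-p-\sqrt3q)$, whose centroid is $x$. By Taylor's formula,

$$\tfrac32r^2\langle Jp,q\rangle\le\tfrac34r^2\big(\langle Qp,p\rangle+\langle Qq,q\rangle\big)+o(r^2).$$

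Thus $2\langle Jp,q\rangle\le\langle Qp,p\rangle+\langle Qq,q\rangle$ for all $p,q$. If $\langle Qp,p\rangle=0$, rescaling $p$ shows that $Jp=0$, and so $p=0$. Hence $Q$ is positive definite. Taking $q=Q^{-1}Jp$ now gives $\|Q^{-1}Jp\|_Q\le\|p\|_Q$.

The map $\Phi$ is continuous by invariance of domain, being the inverse of the continuous injection $\nabla\phi$. By the rule for differentiating an inverse, $\Phi^\omega$ has derivative $Q^{-1}J$ at $z$. The claim follows.

(b) Fix $x\in\mathcal C$ and $v\in\mathbb R^n$, and let $Q=d^2\phi(x)\succeq0$. The map $\Phi^\omega$ sends $J^{-1}\nabla\phi(x+tv)$ to $x+tv$. Applying the Lipschitz bound and letting $t\to0$ gives $\|v\|\le L\|J^{-1}Qv\|$. So $Q$ is invertible, and $Q^{-1}J$ has norm at most $L$. Its transpose $-JQ^{-1}$ has the same norm, which means that

$$\|Pv\|=\|Jv\|\le L\|Qv\|\quad\text{for all }v.$$

We now use the standard argument for monotonicity of the matrix square root (see [1, Chapter V]). If $(LQ-P)v=\tau v$ with $v\ne0$, then

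$$\tau\,\langle v,(LQ+P)v\rangle=L^2\|Qv\|^2-\|Pv\|^2\ge0 .$$

Since $LQ+P$ is positive definite, $\tau\ge0$. Hence $Q\succeq P/L$ at every point, which is the asserted convexity. Consequently $\Delta_\phi\ge\frac1L\Delta_\psi$ for $\psi=\frac12\|\cdot\|_P^2$.

Finally, $P$ commutes with $J$, being a polynomial in $J^TJ=-J^2$. Therefore $J^TP^{-1}J=P$, and

$$\langle Jp,q\rangle\le\|Jp\|_{P^{-1}}\|q\|_P=\|p\|_P\|q\|_P .$$

Lemma 3.6 with $M=P$ completes the proof. □

**Remark 3.8.** The constant in (b) improves the value $\frac1{3\sqrt3L}$ of [8], and it is sharp. Take $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $\phi=\frac1{2L}\|\cdot\|^2$ on $\mathbb R^2$. Then $\Phi^\omega=LJ$, and a suitably oriented equilateral triangle gives equality. This does not improve Sherman's Hessian criterion, whose hypothesis is weaker.

**Remark 3.9.** In [8], part (a) is stated without the Hessian norm, and in the Euclidean norm it is false. Keep the same $J$, and take $\phi=\frac12\|\cdot\|_M^2$ with $M=\operatorname{diag}(k,1/k)$ and $k>1$. Cauchy–Schwarz verifies the hypothesis of Lemma 3.6, so $\phi$ is $\frac1{\sqrt3}$-area-convex. Yet $\Phi^\omega=M^{-1}J$ is a linear map of Euclidean norm $k$, which can be arbitrarily large. The contraction asserted in [8, Lemma 3.30] must be measured in $\|\cdot\|_Q$.

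## 4. Dual extrapolation

**4.1. The half-step method.** Now let $\phi$ be convex and differentiable on a convex set $\mathcal C$. Let $\operatorname{Prox}_x(s)$ be a minimizer of $\langle s,\cdot\rangle+V_x$ over $\mathcal C$. We assume that these minimizers exist, as they do when $\mathcal C$ is compact. The method of [8] fixes $\bar x\in\mathcal C$, starts from $s_0=0$ and repeats

$$x_t=\operatorname{Prox}_{\bar x}(s_t),\qquad y_t=\operatorname{Prox}_{x_t}(\lambda g(x_t)),\qquad s_{t+1}=s_t+\tfrac\lambda2g(y_t).\tag{4.1}$$

Suppose that $g=-J$, $\lambda=2$, $\nabla\phi(\bar x)=0$, and every $x_t$ is an interior point. Then (4.1) is Sherman's iteration with an exact oracle and $s_t=-Jz_t$. Theorem 3.3 also allows boundary points, nonsmooth $\phi$ and approximate oracles, which is why we proved it directly.

**4.2. Convergence analysis.**

**Theorem 4.2** ([8, Proposition 4.18]). *If $g$ is $\frac1\lambda$-relaxed relatively Lipschitz with respect to $\phi$, then the iterates (4.1) satisfy, for all $T\ge0$ and $u\in\mathcal C$,*

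$$\sum_{0\le t<T}\langle g(y_t),y_t-u\rangle\le\frac2\lambda V_{\bar x}(u).$$

*Proof.* The claim is that the tilt

$$F_t(u)=V_{\bar x}(u)+\frac\lambda2\sum_{k<t}\langle g(y_k),u-y_k\rangle$$

is nonnegative for every $t$. This is clear for $t=0$.

Suppose $F_t\ge0$, and put $x=x_t$, $y=y_t$ and $f=V_x$. The point $x$ minimizes $F_t$, so (2.3) gives $F_t\ge f$, and hence $F_{t+1}\ge f^+$. The point $y$ minimizes $h$, so (2.3) gives $h(u)-h(y)\ge V_y(u)$. By (2.5),

$$2F_{t+1}(u)\ge V_x(y)+V_x(u)+V_y(u)-\lambda\langle g(y)-g(x),y-u\rangle\ge0.\qquad\square$$

**4.3. Inexact steps.** Call $x\in\mathcal C$ *$\delta$-stationary* for a tilt $f$ if $\langle\nabla f(x),u-x\rangle\ge-\delta$ for all $u\in\mathcal C$.

**Corollary 4.3.** *Suppose that, in Theorem 4.2, each $x_t$ and $y_t$ is only $\delta$-stationary for the function it should minimize. Then the bound holds with $3\delta T/\lambda$ added to its right side.*

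*Proof.* Each use of (2.3) now loses $\delta$. With the same notation, $F_t\ge\inf F_t+f-\delta$ and $f^+\ge-\delta/2$. By induction, $F_t\ge-\frac32\delta t$. □

**Remark 4.4.** This covers the setting of [8, Proposition 4.33]. There, a $\delta$-minimizer $x$ and an exact minimizer $w$ of the tilt $f$ are assumed to satisfy $\langle\nabla f(w)-\nabla f(x),u-x\rangle\le0$ for all $u\in\mathcal C$. Optimality of $w$ and convexity then give

$$\langle\nabla f(x),u-x\rangle\ge\langle\nabla f(w),u-w\rangle+\langle\nabla f(w),w-x\rangle\ge f(w)-f(x)\ge-\delta,$$

so $x$ is $\delta$-stationary.

The error term printed in [8] is $3\delta T/2$, which agrees with ours at Sherman's value $\lambda=2$. In general the dependence on $\lambda$ is necessary. For $\mathcal C=[0,1]$, $\phi=0$, $g\equiv1$ and $\delta\le\lambda$, the points $y_t=\delta/\lambda$ are admissible, and the sum at $u=0$ equals $\delta T/\lambda$.
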